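# Some Convex Programs Which Can Be Made Quadratic, and Some Which Cannot Be Made Analytic

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Call a set a quadratic, polynomial or analytic *shadow* if it is an affine image of the solution set of finitely many inequalities $f_i(z)\le 0$, where the $f_i$ are convex on a whole space $R^N$ and are of the kind named. Programs with such constraints have essentially linearly constrained duals and, when feasible, no duality gap. We determine when a closed convex semialgebraic set is locally a shadow of each kind along a piece $U$ of its boundary which is nonsingular and has second fundamental form of constant rank. Such pieces cover a dense open part of the boundary.

The set is locally a polynomial shadow along $U$ if and only if the tangent hyperplanes of $U$ support all the nonsingular real points of the Zariski closure of $U$. It is then locally a quadratic shadow. It is locally an analytic shadow along $U$ if and only if the analytic continuation of an arc in $U$ never crosses a tangent hyperplane of $U$ taken along that arc.

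Global results follow under positive curvature. In particular, a convex polynomial program with positive definite Hessians and a bounded feasible set can be rewritten exactly as a convex quadratically constrained program. On the other hand, $x^3$ on the interval $[1,2]$ has no analytic convex reformulation, however many variables are added.

## 1. Introduction

Consider the problem (P) of minimizing $f_0(x)$ under the constraints $f_i(x)\le 0$, $i=1,\dots,m$, with all the functions convex. Rockafellar [13, 14] studied the case where the functions are finite and differentiable everywhere, and are affine on every line on a segment of which they are affine. He showed that (P) then has a dual with essentially linear constraints, and that feasibility alone rules out a duality gap. Analytic convex functions are his principal example. For quadratic functions the dual is completely explicit.

A problem need not arrive in this form. In Example 5 of [13], one is brought into it by a new variable, by absolute values, and by replacing $x_1x_2\ge1$ with an inequality involving a square root. This raises the question of how far such devices reach. Which convex programs become analytic, polynomial or quadratic when any number of new variables is allowed?

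We answer this question locally for semialgebraic sets, on boundary pieces which are nonsingular and have second fundamental form of constant rank (Theorem 3). The answer has two sides.

First, there is an obstruction which new variables cannot remove (Theorem 1). A piece of the boundary is constrained by the behavior of its continuation, possibly far from the feasible set. Thus $x^3$ cannot be handled on $[1,2]$ because of what it does for negative $x$, and the square root in Rockafellar's example cannot be traded for convex polynomials.

Second, on the pieces described this is the only obstruction, and whatever convex polynomials can express there, convex quadratic functions can express too. For convex bodies with nonsingular, positively curved boundary, and for functions with positive definite Hessian, the local statements can be patched into global ones (Theorems 4 and 5). Some hypothesis on the curvature is needed: $x^6$ cannot be made quadratic near $0$. We give no bound on the number of variables added.

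The closest earlier work concerns conic formulations. Helton and Nie [8] proved that compact convex semialgebraic sets with nonsingular, positively curved boundary are projections of spectrahedra. Scheiderer showed that second-order cones suffice for compact sets with Nash-smooth, positively curved boundary [19], and for all closed convex semialgebraic sets in the plane [18]. Obstructions to conic formulations are given in [5, 15, 17]. A convex quadratic inequality is a special second-order cone constraint, and Theorem 4 says exactly when it can replace the general one for a nonsingular, positively curved body. By [18], our negative examples in the plane all have second-order cone formulations. We know of no earlier characterization for any of the three classes treated here.

Several ingredients are borrowed. The use of Lagrange multipliers and sums of squares to build formulations goes back to [8] and the work cited there; see also [6]. The parity arguments are classical in real algebraic and analytic geometry [1, 20]. The representation theorem used in §5 is due to Scheiderer [16] and Marshall [11].

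## 2. Shadows

An *analytic shadow* is a set $\pi(K)$, where $\pi:R^N\to R^n$ is affine,
$$K=\{z\in R^N \mid f_i(z)\le 0,\ i=1,\dots,m\}, \tag{2.1}$$
and each $f_i$ is convex and real-analytic on all of $R^N$. We speak of a *polynomial shadow* if the $f_i$ are polynomials, and of a *quadratic shadow* if they have degree at most 2. Each class is closed under finite intersections, affine images and preimages, and addition of polyhedra. To reformulate (P) in one of the classes is to exhibit
$$\{(x,t)\mid x \text{ feasible},\ t\ge f_0(x)\} \tag{2.2}$$
as a shadow of that class.

Let $C$ be a closed convex set with nonempty interior in $R^n$, $n\ge2$. We say that $C$ is *locally* a shadow at a point if it agrees with a shadow in some neighborhood of the point.

A *patch* of $C$ is a nonempty, connected, relatively open subset $U$ of the boundary which is an analytic hypersurface. For $b\in U$, let $\ell_b$ be the affine function with unit gradient which vanishes at $b$ and is nonnegative on $C$. The patch has *constant rank* if its second fundamental form does. It is *curved* if that form is definite everywhere.

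A patch $U$ is *algebraic* if some irreducible polynomial $g$ vanishes on $U$ and has $\nabla g\ne0$ on $U$. We then put
$$H=\{x\in R^n\mid g(x)=0,\ \nabla g(x)\neq 0\}. \tag{2.3}$$
Near each point of $U$, the zero set of $g$ coincides with $U$. A polynomial which vanishes on a nonempty open part of $H$ is divisible by $g$ [2, Theorem 4.5.1].

If $C$ is semialgebraic, its algebraic patches of constant rank cover a dense open part of its boundary. One need only discard the singular points of the Zariski closure of the boundary, and the points where the rank is not locally constant.

An *analytic arc* is an analytic map $\gamma$ of an open interval $J$ into $R^n$; its derivative may vanish. Our results are stated in terms of two conditions on a patch, the second of which applies to algebraic patches.

**(A)** If $\gamma:J\to R^n$ is an analytic arc and $\gamma(t)\in U$ for all $t$ near $t_0$, then $\ell_{\gamma(t_0)}(\gamma(s))\ge0$ for every $s\in J$.

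**(Z)** $\ell_b(x)\ge0$ for every $b\in U$ and $x\in H$.

Condition (Z) implies (A), since an arc as in (A) lies in $H$ except at isolated parameter values.

## 3. The boundary of a shadow

Suppose that $C$ agrees with an analytic shadow $\pi(K)$ near every point of a patch $U$. Then $U\subset\pi(K)$, and $\ell_b\ge0$ on $\pi(K)$ for $b\in U$.

We may replace $R^N$ by the affine hull of $K$. If some $f_i$ vanishes at an interior point of $K$, then by convexity it vanishes on $K$. It is therefore identically zero and can be discarded. The remaining constraints satisfy Slater's condition. By [12, Theorem 28.2], for each $b\in U$ there are an index set $I$ and numbers $y_i>0$ with
$$\ell_b(\pi z)+\sum_{i\in I}y_if_i(z)\ge0\quad\text{for all } z\in R^N. \tag{3.1}$$
We then say that $b$ has *type* $I$.

For fixed $I$ and $k$, the points $b$ for which (3.1) holds with $1/k\le y_i\le k$ form a closed subset of $U$. By Baire's theorem, every nonempty open subset of $U$ contains a nonempty open subset whose points have a common type. The same applies to the parameter intervals of an arc in $U$.

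Fix $I$. Let $W$ be the space of directions along which all the $f_i$, $i\in I$, are constant, and regard these functions as defined on $R^N/W$. For $x\in R^n$, put
$$R(x)=\{\zeta\in R^N/W\mid x\in\pi(\zeta),\ f_i(\zeta)=0\text{ for } i\in I\}. \tag{3.2}$$

**Lemma.** *Let $b\in U$ have type $I$. Then:*

*(a) $R(b)$ has exactly one element;*

*(b) $\ell_b(x)\ge0$ whenever $R(x)\ne\emptyset$;*

*(c) the union of the sets $R(x)$, over a bounded set of points $x$, is bounded.*

*Proof.* Along a direction in $W$, the left side of (3.1) is affine and nonnegative, hence constant. So $\ell_b\circ\pi$ is also defined on $R^N/W$, and (b) follows from (3.1).

Let $T$ be the convex set where $\ell_b\circ\pi\le0$ and $f_i\le0$ for $i\in I$. It contains every $z\in K$ with $\pi z=b$, and by (3.1) all these functions vanish on $T$. If $z,z'\in T$, each $f_i$, $i\in I$, vanishes on the segment joining them, and hence on the whole line. A convex function which is constant on a line is constant on every parallel line, so $z-z'\in W$. Thus $T$ is a single coset of $W$, which proves (a).

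On $R^N/W$, the maximum of $\ell_b\circ\pi$ and the $f_i$, $i\in I$, is now a convex function with a nonempty bounded level set. All its level sets are therefore bounded [12, Cor. 8.7.1]. This gives (c). ∎

The number one in (a) is odd, and parity survives continuation. This is the source of the next theorem, which requires no assumption on curvature.

**Theorem 1.** *If $C$ is locally an analytic shadow at every point of a patch $U$, then (A) holds. If $U$ is algebraic and $C$ is locally a polynomial shadow at every point of $U$, then (Z) holds.*

*Proof.* Let $\gamma$ and $t_0$ be as in (A), and use a shadow which agrees with $C$ near $\gamma(t_0)$. Arbitrarily near $t_0$ there are open intervals $J'$ on which the points $\gamma(t)$ have a common type $I$. We show that $R(\gamma(s))\ne\emptyset$ for a dense set of $s\in J$. By (b), this gives $\ell_{\gamma(t)}(\gamma(s))\ge0$ for all $t\in J'$ and $s\in J$, and (A) follows by continuity.

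The set
$$\Sigma=\{(s,\zeta)\mid s\in J,\ \zeta\in R(\gamma(s))\}$$
is defined by finitely many global analytic equations. By (c) its projection to $J$ is proper. By (a) its part over $J'$ is the graph $\Gamma$ of a continuous function.

We use two known facts.

- A set of dimension $d$ defined by global analytic equations has a subset of the same kind, of smaller dimension, outside which it is a $d$-dimensional manifold [22].
- A one-dimensional analytic set is a locally finite graph, with analytic edges and with an even number of half-branches at every point [20].

If $\dim\Sigma>1$, then $\Gamma$ lies in the smaller subset given by the first fact. Repeating this step, we replace $\Sigma$ by a one-dimensional analytic subset which still contains $\Gamma$.

For all but countably many $s$, the fibre of $\Sigma$ over $s$ contains no vertex and no critical point of the projection, and it is then finite. The part of $\Sigma$ between two such fibres is a finite graph, whose vertices of odd degree are exactly the points of the two fibres. Their total number is even. All such fibres therefore have the same parity. It is odd over $J'$, so none of them is empty.

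For the second assertion, let $U'$ be a small semialgebraic open subset of $U$ whose points have a common type $I$ for some polynomial shadow. It suffices to show that $R(x)\ne\emptyset$ for a dense set of $x\in H$, since such sets $U'$ occur near every point of $U$. The set
$$\Sigma=\{(x,\zeta)\mid g(x)=0,\ \zeta\in R(x)\}$$
is real algebraic. Its part over $U'$ is a semialgebraic graph of dimension $n-1$. Some irreducible component $\Sigma_0\subset\Sigma$ of the Zariski closure of this graph has dimension $n-1$ and contains the graph over a nonempty open set $U''\subset U'$.

The complexification of $\Sigma_0$ thus dominates the complex hypersurface $g=0$. Outside a proper subvariety, its fibres have a constant finite number $e$ of complex points. Over a real point the nonreal ones occur in conjugate pairs. Over a general point of $U''$ exactly one is real, so $e$ is odd. Hence there is a real point over every $x\in H$ outside the subvariety, and these $x$ are dense in $H$. ∎

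## 4. Examples

The negative statements below rest on §3. Some of the positive ones anticipate §5.

**Example 1.** (Powers; cf. the $\ell^p$-programs in [13].) Let $p=r/s>1$ be in lowest terms, and let $C=\{(x,t)\mid x\ge0,\ t\ge x^p\}$. The graph over $x>0$ is a curved algebraic patch, with $g=t^s-x^r$.

If $r$ is odd, the arc $(u^s,u^r)$ falls below every tangent line as $u\to-\infty$. So $C$ is not locally an analytic shadow at any point of the patch. If $r$ is even, the zero set of $g$ is the graph of the convex function $|x|^p$. Then (Z) holds, and $C$ is locally a quadratic shadow at every point of the patch.

Thus, near $x=1$, the function $x^{4/3}$ can be made quadratic, while $x^3$ and $x^{3/2}$ cannot even be made analytic. Both of the latter agree near $x=1$ with smooth strictly convex functions on $R^1$, so analyticity is what matters.

**Example 2.** (A second branch.) The set where $x_1,x_2\ge0$ and $x_1x_2\ge1$ is described in [13, (4.20)] by
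$$(4+(x_1-x_2)^2)^{1/2}-x_1-x_2\le0,$$
so it is an analytic shadow. The other branch of the hyperbola violates (Z) at every boundary point. The set is therefore not locally a polynomial shadow at any boundary point.

The same phenomenon occurs for the compact set where $0\le x_1\le1$ and $x_2^2\le x_1-x_1^3$. Its boundary is a curved algebraic patch, but the cubic has another branch in $x_1\le-1$. By Theorem 4, the set is an analytic shadow and is not a polynomial one.

**Example 3.** (A double well.) The function $(x^2-1)^2$ has positive second derivative for $x>1/\sqrt3$. For $x\ge1$, its epigraph is described by $w\ge x^2$, $t\ge(w-1)^2$. For $1/\sqrt3<x<1$, the tangent line at $x$ passes above the point $(-1,0)$ of the graph. So the function has no analytic reformulation on any subinterval of $(1/\sqrt3,1)$.

**Example 4.** (Spectrahedra.) Let $C$ be the set where $E+A(x)$ is positive semidefinite, $E$ being the identity matrix and $A(x)$ a symmetric matrix linear in $x$. *If $C$ is a polynomial shadow, then it is defined by convex quadratic inequalities with no new variables.*

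Indeed, the polynomial $g$ of an algebraic patch $U$ divides $\det(E+A(x))$. Hence $g$ has no zeros in the interior of $C$, where we take it to be positive. On a line through an interior point, all its zeros are real.

If $U$ is flat, $g$ is affine. Otherwise choose $a,b\in U$ with $\ell_a\ne\ell_b$, so that the open chord from $a$ to $b$ is interior to $C$. After a small change of $a$ and $b$, the restriction of $g$ to their line has $\deg g$ distinct zeros. These are real and belong to $H$. By (Z) they lie between $a$ and $b$ inclusive, so $\deg g=2$.

Let $q$ be the quadratic part of $g$. If $q(v)>0$ for some $v$, we may assume also that $\nabla g(a)\cdot v\ne0$. The point
$$x=a-\frac{\nabla g(a)\cdot v}{q(v)}\,v$$
then belongs to $H$ and has $\ell_a(x)<0$, contrary to (Z). Thus $g$ is concave, and $C\subset\{g\ge0\}\subset\{\ell_b\ge0\}$ for every $b\in U$. Only finitely many $g$ occur, and the algebraic patches are dense in the boundary. So $C$ is the intersection of the sets $\{g\ge0\}$.

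**Example 5.** (A point where the rank drops.) The epigraph of $x^6$ is a polynomial shadow, but it is not locally a quadratic shadow at the origin.

Suppose that it were. Choose lifts $z(x)\in K$ of the points $(x,x^6)$, and multipliers as in (3.1), semialgebraically in $x$. On some interval $(0,\varepsilon)$ the index set $I$ is constant. The left side of (3.1) is a convex quadratic function with minimum zero at $z(x)$, and the $f_i$, $i\in I$, vanish at every $z(s)$. Hence
$$s^6-6x^5s+5x^6=\sum_j\lambda_j(x)\,(u_j(s)-u_j(x))^2,\qquad 0<s,x<\varepsilon, \tag{4.1}$$
for finitely many semialgebraic functions $\lambda_j>0$ and $u_j$.

Fixing $x$ shows that each $u_j$ is bounded near $0$. Omitting those which are constant near $0$, we may write $u_j(s)=u_j(0)+d_js^{\alpha_j}(1+o(1))$ with $d_j\ne0$ and $\alpha_j>0$. Put $s=rx$ in (4.1), divide by $x^6$, and let $x\downarrow0$. Every term is nonnegative, bounded and semialgebraic, so it has a limit. We obtain
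$$r^6-6r+5=\sum_\alpha c_\alpha(r^\alpha-1)^2,\qquad r>0,$$
with finitely many nonzero coefficients $c_\alpha\ge0$.

For $\beta>0$, the coefficient of $r^\beta$ on the right is $c_{\beta/2}-2c_\beta$. Taking $\beta=6$ gives $c_3>0$. Taking $\beta=3,\,3/2,\,3/4,\dots$ then shows that $c_{3/2},c_{3/4},\dots$ are all positive, which is impossible.

## 5. Relationships between the three classes

The converse of Theorem 1 depends on the following construction.

**Theorem 2.** *Let $U$ be a curved patch, and let $S$ be given in one of two ways.*

*(i) $U$ is algebraic and $S=H$.*

*(ii) $S=\varphi(M)$, where $M$ is an analytic manifold of dimension $n-1$, and $\varphi:M\to R^n$ is a proper analytic map which takes the open set $\varphi^{-1}(U)$ diffeomorphically onto $U$.*

*Suppose that $\ell_b\ge0$ on $S$ for every $b\in U$. Then for each $a\in U$ there is a shadow $C_a\supset S$ such that $\ell_b\ge0$ on $C_a$ for all $b\in U$ near $a$. The shadow is quadratic in case (i) and analytic in case (ii).*

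*Proof.* In case (i), let $M=H$ and let $\varphi$ be the inclusion. In both cases we identify $\varphi^{-1}(U)$ with $U$. Take $a=0$, and put $h=\ell_a$ and $\sigma(x)=(1+|x|^2)^{1/2}-1$.

*Step 1. A growth estimate.* Since $U$ is curved, every vector $\theta$ near $\theta_0=\nabla h$ is an inner normal at a point $b(\theta)\in U$ which depends analytically on $\theta$. The function $\mu(\theta)=\theta\cdot b(\theta)$ has value $0$ and gradient $a=0$ at $\theta_0$. For $x\in S$ and small $\eta$ we therefore have
$$(\theta_0+\eta)\cdot x\ge\mu(\theta_0+\eta)\ge-c_1|\eta|^2 .$$
Taking $\eta=-tx/|x|$ gives $h(x)\ge t|x|-c_1t^2$ for all $t$ in a fixed interval $[0,t_0]$. Hence, for some $c>0$,
$$h(x)\ge c\,\sigma(x)\quad\text{for all }x\in S. \tag{5.1}$$

*Step 2. What must be constructed.* We shall find an analytic map $z:M\to R^N$ with $z(a)=0$, and functions $F,G_1,\dots,G_r$ on $R^n\times R^N$, with the following properties, where $\Phi=(\varphi,z)$.

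1. $F$ and the $G_j$ vanish on $\Phi(M)$, and all the functions $F\pm G_j$ are convex.
2. $\nabla F(0)=-(\nabla h,0)$.
3. The vectors $\nabla G_j(0)$ form a basis of the normal space of $\Phi(U)$ at $0$.

Given these, let $C_a$ be the projection to $R^n$ of the set where $F\pm G_j\le0$ for all $j$. It contains $S$.

For $b\in U$ near $a$, the gradient of $\ell_b+F$ at $\Phi(b)$ is normal to $\Phi(U)$, and it tends to $0$ as $b\to a$. It can therefore be written as $-\sum\beta_j\nabla G_j(\Phi(b))$ with $\sum|\beta_j|\le1$. The function $F+\sum\beta_jG_j$ is a convex combination of the $F\pm G_j$. Thus
$$\ell_b+F+\sum_j\beta_jG_j$$
is convex, and its value and gradient vanish at $\Phi(b)$. It is nonnegative everywhere, so $\ell_b\ge0$ on $C_a$.

*Step 3. A compact model in case (i).* By the Positivstellensatz [2, §4.4], a positive regular function on a real algebraic set is a sum of squares of regular functions. Apply this to $1+h$ on $H$, viewed as the algebraic set $g(x)=0$, $t|\nabla g(x)|^2=1$. We get
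$$1+h=\sum_iA_i^2\quad\text{on }H,$$
where the $A_i$ are rational functions without poles on $H$. Put $\delta=1/(1+h)$. By (5.1), the functions
$$\delta,\qquad \delta x_j,\qquad \delta A_i,\qquad \delta A_iA_l \tag{5.2}$$
are bounded on $H$.

Take the closure of the graph of these functions in a product of projective spaces, and resolve its singularities [9]. The real locus $X$ of the resulting smooth projective variety is compact, and it contains $H$ as a dense open subset. The functions (5.2) extend to maps of $X$ into the projective line. Being bounded, they are regular functions on $X$.

We may realize $X$ as a nonsingular algebraic subset of a Euclidean space [2, Theorem 3.4.4]. Adjoining regular functions as further coordinates preserves this property. Adjoin first the functions (5.2). Then subtract the sum of the squares of all the coordinates from a large constant, write the result as a sum of squares of regular functions, and adjoin these.

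Now $X$ lies on a sphere, and the functions (5.2) are affine in the coordinates. Denote the coordinates by $Y$, translated so that $Y=0$ at $a$. Let $Y^0$ be the center of the sphere.

The affine function $q=1-\delta=\delta h$ is nonnegative on $X$. If points of $H$ approach a zero of $q$, then $h\to0$ along them, and by (5.1) they tend to $a$. So $a$ is the only zero. It is nondegenerate because $U$ is curved. For small $\varepsilon>0$, the same statements hold for $q-\varepsilon|Y|^2$.

We now use the theorem of Scheiderer [16] and Marshall [11]. *A polynomial which is nonnegative on a compact nonsingular real algebraic set, and has there only finitely many zeros, each with positive definite Hessian, agrees on that set with a sum of squares of polynomials.* Thus $q-\varepsilon|Y|^2=\sum w_j^2$ on $X$, and necessarily $w_j(0)=0$.

Choose $k\ge2$ at least as large as the degrees of the $w_j$ and of a set of generators of the ideal of $X$. Let $P_k$ be the space of functions on $H$ given by polynomials in $Y$ of degree at most $k$ without constant term. On $X$, the function $|Y|^2$ is a positive multiple of
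$$|Y|^2\,(1+|Y-Y^0|^2)^{k-1}.$$
This is a positive combination of the squares of the polynomials $Y_j(Y-Y^0)^\alpha$, $|\alpha|\le k-1$, and those polynomials span $P_k$. Consequently
$$q=\sum_ju_j^2,\qquad\text{where the } u_j \text{ span } P_k. \tag{5.3}$$

*Step 4. The quadratic constraints.* Let $z$ be the map on $H$ with components $A_iu_j$. Then $z(a)=0$ and $|z|^2=(1+h)q=h$. We take
$$F(x,z)=|z|^2-h(x).$$
The components of $z$ span the space $E=\sum_iA_iP_k$. Let $Q$ be the span of the products of two elements of $E$; these are the quadratic forms in $z$, restricted to $H$. We claim that
$$\text{every function in } E+\operatorname{span}(x_1,\dots,x_n)\text{ with zero differential at } a \text{ lies in } Q. \tag{5.4}$$

Since $\sum_iA_i(\delta A_i)=1$ and the $\delta A_i$ are affine in $Y$, we have $P_{k-1}\subset E$. In particular, $Y_j\in E$. Also
$$A_i-A_i(a)=\sum_lA_l\,\big(\delta A_iA_l-A_i(a)\,\delta A_l\big)\in E, \tag{5.5}$$
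because the expressions in parentheses are affine in $Y$ and vanish at $a$.

For $2\le|\alpha|\le k$, the function $A_iY^\alpha$ is a product $(A_iY^{\alpha'})Y_j$ of two elements of $E$. By (5.5), $A_iY_j\equiv A_i(a)Y_j$ modulo $Q$. Hence $E\subset P_1+Q$. Next, $\delta x_j\in P_1$, so that
$$x_j=\sum_iA_i\,(A_i\delta x_j)\equiv\sum_iA_i(a)\,(A_i\delta x_j)\pmod Q,$$
and the right side is in $E$.

A function as in (5.4) is therefore congruent modulo $Q$ to a linear form in $Y$. This form has zero differential along $X$ at $a$, since the elements of $Q$ do. As $X$ is nonsingular, the form is the linear part of a polynomial of degree at most $k$ which vanishes on $X$. So it agrees on $X$ with a combination of monomials $Y^\alpha$, $2\le|\alpha|\le k$. Each of these is a product of two elements of $P_{k-1}\subset E$. This proves (5.4).

Let $\lambda_1,\dots,\lambda_r$ be a basis of the linear functions of $(x,z)$ which vanish on the tangent space of $\Phi(U)$ at $0$. By (5.4), there are quadratic forms $Q_j$ with $\lambda_j(x,z)=Q_j(z)$ on $\Phi(H)$. Put
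$$G_j=\varepsilon'\,(\lambda_j(x,z)-Q_j(z)).$$
For small $\varepsilon'>0$, the $F\pm G_j$ are convex quadratic functions, and properties 1–3 hold.

*Step 5. The analytic constraints in case (ii).* By Grauert's embedding theorem [7], there is a bounded analytic injective immersion $v$ of $M$ into a Euclidean space, with $v(a)=0$. The function $h\circ\varphi$ has a nondegenerate zero at $a$. By (5.1) and properness, it is bounded away from zero outside every neighborhood of $a$. For small $\varepsilon>0$ we therefore have
$$\psi:=h\circ\varphi-\varepsilon\,\sigma\circ\varphi-\varepsilon|v|^2\ \ge\ \tfrac12\,h\circ\varphi .$$

We show that $\psi$ is a sum of squares of analytic functions. By the Morse lemma, $\psi=|u|^2$ near $a$ for an analytic germ $u$ with $u(a)=0$. The ideal sheaf generated by $\psi$ is the unit ideal away from $a$. By Cartan's Theorem B [3, 7], there is an analytic map $w$ on $M$ whose germ at $a$ is congruent to $u$ modulo $\psi$. Then $|w|^2=\rho\psi$, where $\rho$ is analytic on $M$, $\rho\ge0$ and $\rho(a)=1$. The function $\rho+\psi$ is positive everywhere, so
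$$\psi=|w'|^2,\qquad w'=(\rho+\psi)^{-1/2}\,(w,\psi).$$

Put $z=(\sqrt\varepsilon\,v,\,w')$ and
$$F(x,z)=|z|^2+\varepsilon\sigma(x)-h(x).$$
Then $F$ vanishes on $\Phi(M)$, has property 2, and has positive definite Hessian everywhere. The map $\Phi$ is a proper injective immersion, so $\Phi(M)$ is a closed analytic submanifold. By Cartan's Theorem A [3], there are global analytic functions $G_j$ which vanish on it and have property 3.

Finally, Whitney's approximation theorem [21] gives a positive analytic function which, together with its first two derivatives, is smaller than any prescribed positive continuous function. Multiplying the $G_j$ by a suitable function of this kind makes all the $F\pm G_j$ convex and preserves the other properties. ∎

**Theorem 3.** (Classification) *Let $U$ be an algebraic patch of constant rank of a closed convex set $C$. The following are equivalent:*

*(a) $C$ is locally a quadratic shadow at every point of $U$;*

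*(b) $C$ is locally a polynomial shadow at every point of $U$;*

*(c) condition (Z) holds.*

*Furthermore, $C$ is locally an analytic shadow at every point of $U$ if and only if (A) holds.*

*Proof.* In view of Theorem 1, only the sufficiency of (Z) and (A) remains. Assume first that $U$ is curved. If (Z) holds, case (i) of Theorem 2 applies.

If (A) holds, take a projective resolution of the singularities of the hypersurface $g=0$ which is an isomorphism over the nonsingular points. Let $M$ be the connected component of its real locus which contains $U$, and let $\varphi:M\to R^n$ be the natural proper map. The manifold $M$ carries a complete analytic Riemannian metric. Any $b\in U$ can therefore be joined to any point of $M$ by a geodesic, which is analytic. Applying (A) to its image gives $\ell_b\ge0$ on $\varphi(M)$. So case (ii) of Theorem 2 applies.

In either case $C_a$ agrees with $C$ near $a$. Indeed, for small $\tau>0$ the section $C\cap\{\ell_a=\tau\}$ is compact and has its relative boundary in $U$, so it lies in $C_a$. Conversely, a point near $a$ and outside $C$ violates $\ell_b\ge0$, where $b$ is its nearest point in $C$.

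Now let $U$ have any constant rank, and assume (A), which also holds under (Z). Let $L_b$ be the kernel of the second fundamental form at $b$. The fibre of the Gauss map through $b$ is a manifold tangent to $L_b$. It is also a relatively open part of the convex set $C\cap\{\ell_b=0\}$. It is therefore an open part of $b+L_b$ near $b$, and $g$ vanishes on all of $b+L_b$.

Fix $a\in U$ and $v\in L_a$. For $b\in U$ near $a$, choose an analytic arc $\beta$ in $U$ with $\beta(0)=a$ and $\beta(1)=b$, and an analytic field $v(u)\in L_{\beta(u)}$ with $v(0)=v$. For any real $T$, the arc
$$\gamma(u)=\beta(u)+(1-u)\,T\,v(u)$$
lies in the zero set of $g$, and hence in $U$ for $u$ near $1$. By (A), $\ell_b(a+Tv)\ge0$. Since $T$ is arbitrary, $v\cdot\nabla g(b)=0$. The polynomial $v\cdot\nabla g$ is thus divisible by $g$, and it has smaller degree, so it is zero.

It follows that $g$ is invariant under translation by $L_a$. Near $a$, the set $C$ agrees with $C_1+L_a$, where $C_1=C\cap(a+L_a^\perp)$. If $\dim L_a=n-1$, this is locally a half-space. Otherwise the boundary of $C_1$ near $a$ is a curved algebraic patch in $a+L_a^\perp$. It inherits (A) or (Z), and the case already treated applies. ∎

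In particular, every closed polynomial shadow with nonempty interior is locally a quadratic shadow on a dense open part of its boundary. We turn to the global statements.

**Theorem 4.** *Let $C$ be a compact convex set whose whole boundary is a curved algebraic patch. Then $C$ is an analytic shadow, and the following are equivalent:*

*(a) $C$ is a quadratic shadow;*

*(b) $C$ is a polynomial shadow;*

*(c) $H\subset C$.*

*In particular, a compact convex set $\{x\mid p(x)\ge0\}$ is a quadratic shadow whenever $p$ is a polynomial with $\nabla p\ne0$ on the boundary and the boundary has positive curvature.*

*Proof.* Since $C$ is the intersection of the half-spaces $\ell_b\ge0$, condition (c) is the same as (Z). So (b) implies (c) by Theorem 1, and (a) implies (b) trivially.

If (c) holds, each shadow $C_a$ of Theorem 2(i) contains the boundary of $C$, and hence $C$. By compactness, finitely many of them enforce all the inequalities $\ell_b\ge0$. Their intersection is $C$, which proves (a).

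The same argument, with Theorem 2(ii) and $M$ equal to the boundary, shows that $C$ is always an analytic shadow.

For the last assertion, the boundary is a connected analytic hypersurface, so some irreducible factor $g$ of $p$ vanishes on all of it. There $\nabla g\ne0$, and $H\subset\{p=0\}\subset C$. ∎

**Theorem 5.** *Let $f$ be analytic on $R^n$, with positive definite Hessian on an open convex set $\Omega$. The set*
$$\{(x,t)\mid x\in D,\ t\ge f(x)\} \tag{5.6}$$
*is an analytic shadow for every polytope $D\subset\Omega$ if and only if*
$$f(y)\ge f(x)+\nabla f(x)\cdot(y-x)\quad\text{for all }x\in\Omega,\ y\in R^n. \tag{5.7}$$
*If $f$ is a polynomial and (5.7) holds, the sets (5.6) are quadratic shadows.*

*Proof.* Every $x\in\Omega$ is interior to some polytope $D\subset\Omega$. Apply Theorem 1 to the graph of $f$ over the line through $x$ and $y$. This shows that (5.7) is necessary.

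Conversely, the graph of $f$ over $\Omega$ is a curved patch of the closure of its epigraph over $\Omega$. Under (5.7), Theorem 2 applies with $S$ equal to the graph of $f$ over all of $R^n$. Case (ii) always applies. Case (i) applies when $f$ is a polynomial, with $g=t-f(x)$.

Add the upward vertical ray to each $C_a$. The result contains the epigraph of $f$ and still satisfies the tangent inequalities near $a$. Finitely many of these shadows enforce all the tangent inequalities over $D$. Their intersection with $D\times R^1$ is (5.6). ∎

**Remark 1.** Suppose that (P) has a bounded feasible set, and that its functions have the form used in [13],
$$f_i(x)=h_i(A_ix+a_i)+b_i\cdot x+c_i,$$
where each $h_i$ is absent or is a polynomial with everywhere positive definite Hessian. Apply Theorem 5 to each $h_i$, on a polytope containing the image of the feasible set. This shows that (2.2) is a quadratic shadow. Thus (P) is equivalent to a program with a linear objective and convex quadratic constraints. Its dual is the explicit one in Example 2 of [13], and no conjugate of a nonquadratic function enters it.

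**Remark 2.** Example 5 shows that constant rank cannot be omitted from the first part of Theorem 3, nor definiteness from the last assertion of Theorem 5. At boundary points which are singular, or where the rank drops, Theorem 1 still restricts the neighboring patches. We do not have a necessary and sufficient condition at such points.
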